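\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
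\newcommand{\diff}{\,\mathrm{d}}

\title{Multivariate generalized Pareto distributions\\ with marginally stable generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate generalized Pareto distribution is easily specified by subtracting from a random vector, the generator, its maximum and adding an exponential variable. The construction has a known defect: deleting components of the generator does not, in general, produce the model for the remaining variables. We ask when it does.

For generators with a free scale parameter, we give the answer in every dimension and for arbitrary extreme directions. The solutions come from an explicit cascade of shocks. They correspond one-to-one to the joint distributions of the set of largest components and its lead over the others. The exchangeable solutions without ties that extend to all dimensions are indexed by subordinators.

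At a fixed scale, stability is a strictly weaker moment condition. It nevertheless becomes rigid for infinitely many standardized variables: a stable generator whose values leave no gaps must be of Marshall--Olkin type. In particular, no continuous, non-constant random field is stable. In dimension three or more, the mixture logistic and mixture H\"usler--Reiss models are stable only under asymptotic independence.
\end{abstract}

\section{Introduction}

The peaks-over-thresholds analysis of several variables rests on the multivariate generalized Pareto (mgp) distributions of Rootz\'en and Tajvidi \cite{RT06}. On the standard scale, each of them is the law of a vector
\[
  \bY=E+\bT-\max\bT,
\]
where $E$ is unit exponential and independent of the \emph{generator} $\bT$ \cite{RSW18}. The generator is almost unrestricted, and simulation is immediate. The construction underlies parametric models \cite{KRSW19}, generative neural models \cite{HC25} and Pareto processes \cite{FdH14}.

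This convenience has a price. For a subset $J$ of the variables, the law of $\bY_J$ given $\max\bY_J>0$ is again an mgp distribution, but usually not the one generated by $\bT_J$. The model for a network of gauging stations therefore changes when a station is added. Mourahib, Kiriliouk and Segers \cite[Section~2.2]{MKS25} point out this defect and work with a second kind of generator, which avoids it but involves a change of measure and, in their simulation algorithm, a rejection step. They also let generators take the value $-\infty$, so that groups of variables, called extreme directions, can be large without the others; see \cite{MES26} for a recent development.

The defect is not universal. It is absent if the variables $-T_j$ are independent and exponential. Once extreme directions are allowed, there is a second and very different exception: any generator with values in $\{0,-\infty\}$. Our goal is to find the others.

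We call $\bT$ \emph{marginally stable} if every $\bT_J$ generates the correct margin, and \emph{hereditary} if this is true throughout the scale family $\beta\bT$, $\beta>0$. There are two main results. Theorem~\ref{thm:main} determines the hereditary distributions in any finite dimension. The joint law of the set of largest components and of its lead over the rest can be chosen freely, and it fixes everything else. Theorem~\ref{thm:gapless} concerns a single scale and infinitely many variables with equal exceedance probabilities. If the values of the generator leave no gaps, then stability holds exactly when $-\bT$ is, up to a common shift, zero or a Marshall--Olkin sequence. For a single scale in a fixed finite dimension, we obtain obstructions and show that the class is strictly larger than the hereditary one, but we do not parametrize it.

The closest earlier results belong to characterization theory. Ferguson \cite{F64} and Crawford \cite{C66} showed that two \emph{independent}, non-degenerate variables whose minimum is independent of their difference are exponential or geometric, up to location and scale. Marshall and Olkin \cite{MO67} characterized their distribution by lack of memory in all margins. Lack of memory amounts to the minimum being \emph{exponential} and independent of the differences \cite{B77,GM84}. Corollary~\ref{cor:FC} solves the independence problem for all subvectors simultaneously, with neither independent components nor exponential minima. Theorem~\ref{thm:gapless} derives lack of memory from one conditional moment per margin.

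Several ideas used below have precedents. Ordering indices by the first random set that covers them is familiar from random walks on hyperplane arrangements \cite{BD98}, and summing random increments up to such covering times is Arnold's geometric compounding \cite{A75}. The deletion of a first block is central to the theory of regenerative compositions of Gnedin and Pitman \cite{GP05}, which treats exchangeable orderings without distances. Testing regeneration at the points of an independent Poisson process is in the spirit of Kingman \cite{K64}.

Section~\ref{sec:background} collects the necessary background. Section~\ref{sec:stability} defines the two stability properties and gives obstructions to them. The cascade model and the classification are the subject of Section~\ref{sec:model}, and Section~\ref{sec:infinite} treats infinitely many variables. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

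\section{Background}
\label{sec:background}

\paragraph{Notation.}
The index set is $D=\{1,\ldots,d\}$ with $d\ge2$, except in Section~\ref{sec:infinite}, where it is countably infinite. The letters $J,K,N,F$ denote finite, non-empty subsets of $D$, and $\bx_J=(x_j)_{j\in J}$. Operations and inequalities involving vectors are meant componentwise. We put $\ee^{-\infty}=0$ and write $\E[W;A]$ for $\E[W\ind_A]$.

\subsection{Multivariate generalized Pareto distributions}

Let $\bT$ take values in $[-\infty,\infty)^d$, with $\max\bT>-\infty$ almost surely and $\pr[T_j>-\infty]>0$ for all $j$. Put $\bS=\bT-\max\bT$ and $\bY=E+\bS$, with $E$ an independent unit exponential variable. The law $H$ of $\bY$ is the mgp distribution with \emph{generator} $\bT$ and \emph{spectral vector} $\bS$ \cite{RSW18}. The laws of $\bY$ and $\bS$ determine each other.

We call $H$ \emph{balanced} if $\pr[Y_j>0]=\E[\ee^{S_j}]$ does not depend on $j$. This normalization is imposed in \cite{MKS25} but not in \cite{RSW18}. As it need not survive a rescaling of $\bT$, we assume it only where stated. We call $H$ \emph{regular} if $\pr[S_j=0]>0$ for all $j$.

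Write $M_J=\max\bT_J$. On the event $\{M_J>-\infty\}$, the \emph{profile} of $J$ is
\[
  \bS^J=\bT_J-M_J,
\]
and $\Pi_J$ denotes its law given that event. For $J\subseteq K$, the \emph{lag} of $J$ behind $K$ is $L_{J|K}=M_K-M_J\in[0,\infty]$. It is defined on $\{M_K>-\infty\}$ and is a function of $\bS^K$. We abbreviate $L_{J|D}=-\max\bS_J$ to $L_J$.

Let $H_{|J}$ be the law of $\bY_J$ given $\max\bY_J>0$. Since $\max\bY_J=E-L_J$, the lack of memory of $E$ shows that $H_{|J}$ is the mgp distribution whose spectral vector has law
\begin{equation}
\label{eq:margin}
  \E\bigl[\ee^{-L_J};\,L_J<\infty,\ \bS^J\in\cdot\,\bigr]\big/\E\bigl[\ee^{-L_J}\bigr].
\end{equation}

\subsection{Extreme directions and three model families}

Let $\mathbb{A}_J$ be the set of points in $[-\infty,\infty)^d$ whose finite coordinates are exactly those in $J$. The set $J$ is an \emph{extreme direction} if $\pr[\bY\in\mathbb{A}_J]>0$. \emph{Asymptotic independence} means that all extreme directions are singletons. Densities are taken with respect to the measure $\upsilon$ of \cite{MKS25}, the sum over $J$ of the $|J|$-dimensional Lebesgue measures on the sets $\mathbb{A}_J$.

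The \emph{mixture logistic} and \emph{mixture H\"usler--Reiss} models of \cite[Section~4.2]{MKS25} have spectral laws of the form
\begin{equation}
\label{eq:U}
  \pr[\bS\in\cdot\,]=\E\bigl[\ee^{\max\bU};\,\bU-\max\bU\in\cdot\,\bigr]\big/\E\bigl[\ee^{\max\bU}\bigr].
\end{equation}
Here the law of $\bU$ is a finite mixture. In each mixture component, $\bU$ lies in a fixed set $\mathbb{A}_J$, and $\bU_J$ has independent Gumbel coordinates or a non-degenerate normal distribution, respectively.

A vector $(Z_j)_{j\in K}$ with values in $(0,\infty)^K$ has a \emph{Marshall--Olkin} distribution \cite{MO67} if
\begin{equation}
\label{eq:MO}
  \pr[\bZ_K>\bx]=\exp\Bigl(-\sum_{\emptyset\ne B\subseteq K}\lambda_B\max_{j\in B}x_j\Bigr),\qquad \bx\in[0,\infty)^K,
\end{equation}
for some $\lambda_B\ge0$. Equivalently, shocks of type $B$ arrive in independent Poisson processes with rates $\lambda_B$, and $Z_j$ is the time of the first shock that contains $j$.

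\section{Marginal stability}
\label{sec:stability}

\subsection{Definition and characterizations}

\begin{definition}
\label{def:stable}
The generator $\bT$ is \emph{marginally stable} if, for every $J$, the vector $\bT_J$ conditioned on $M_J>-\infty$ is a generator of $H_{|J}$. It is \emph{hereditary} if $\beta\bT$ is marginally stable for every $\beta>0$.
\end{definition}

The conditioning is needed for $\bT_J$ to be a generator at all, and it is void if $D$ is the only extreme direction. Both properties depend on $\bT$ only through the law of $\bS$, so we also apply the terms to $H$.

\begin{proposition}
\label{prop:char}
The distribution $H$ is marginally stable if and only if, for every $J$, the regression $\E[\ee^{-L_J}\mid\bS^J]$ is almost surely constant given $L_J<\infty$. Moreover, the following statements are equivalent:
\begin{enumerate}
\item $H$ is hereditary.
\item $\beta\bT$ is marginally stable for all $\beta$ in some non-empty open subinterval of $(0,\infty)$.
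\item For every $J$, the lag $L_J$ and the profile $\bS^J$ are independent given $L_J<\infty$.
\item For every $J$, the variables $\max\bY_J$ and $\bY_J-\max\bY_J$ are independent given $\max\bY_J>-\infty$.
\end{enumerate}
If $H$ is hereditary, then so is every $H_{|K}$.
\end{proposition}

For $J=D$, statement~4 holds for every mgp distribution. The hereditary ones are thus those whose unconditional margins all retain the decomposition into a size and an independent shape.

\subsection{Obstructions}

The mixture models of \cite{MKS25} allow any collection of extreme directions that covers $D$. With positive densities, marginal stability rules out most collections.

\begin{proposition}
\label{prop:upset}
Suppose that $H$ is marginally stable and has a density that is positive on $\{\by\in\mathbb{A}_J:\max\by>0\}$ for every extreme direction $J$. Then either $H$ is asymptotically independent, or every superset of an extreme direction is an extreme direction.
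\end{proposition}

Stability also conflicts with smoothness at points where two coordinates are equal. This leads to the following result.

\begin{proposition}
\label{prop:mixture}
Let $d\ge3$. A mixture logistic or mixture H\"usler--Reiss mgp distribution is marginally stable if and only if it is asymptotically independent.
\end{proposition}

The two properties in Definition~\ref{def:stable} are different.

\begin{proposition}
\label{prop:different}
For $d=3$, there is an exchangeable mgp distribution with a Lebesgue density that is marginally stable but not hereditary.
\end{proposition}

\section{A model for all hereditary distributions}
\label{sec:model}

\subsection{Definition and properties}

The \emph{leading block} of a spectral vector $\bS$ is $B(\bS)=\{j:S_j=0\}$. Its \emph{lead} is $\Delta(\bS)=\min\{-S_j:j\notin B(\bS)\}\in(0,\infty]$, with $\min\emptyset=\infty$. A \emph{step distribution} is the law $q$ of any random pair $(B,\Delta)$ such that $\emptyset\ne B\subseteq D$ and $\Delta\in(0,\infty]$, with $\Delta=\infty$ whenever $B=D$, and such that $\pr[j\in B]>0$ for all $j$.

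\begin{definition}
\label{def:cascade}
Let $(B_n,\Delta_n)$, $n\ge1$, be independent draws from a step distribution $q$. Retain the first draw. Retain each later draw unless its set is contained in the set of the most recently retained draw. Put
\[
  \sigma_j=\min\{n:j\in B_n\},\qquad
  S_j=-\sum_{n<\sigma_j,\ n\text{ retained}}\Delta_n,\qquad j\in D.
\]
The mgp distribution with spectral vector $\bS$ is the \emph{cascade model} with step distribution $q$.
\end{definition}

Each retained shock assigns the current level to those of its variables that have not been hit before, and then lowers the level by $\Delta_n$. The first infinite step ends the cascade. The variables reached up to then form the extreme direction of the outcome.

\begin{theorem}
\label{thm:main}
An mgp distribution is regular and hereditary if and only if it is a cascade model. Its step distribution is unique and equals the law of $(B(\bS),\Delta(\bS))$. Every balanced hereditary distribution is regular, and hence a cascade model.
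\end{theorem}

The margins of the model can be computed from $q$. For $\beta>0$, write
\[
  m_J(\beta)=\E[\ee^{-\beta L_J}],\qquad
  p(J)=\pr[B_1\cap J\ne\emptyset],\qquad
  \hat q_B(\beta)=\E[\ee^{-\beta\Delta_1};\,B_1=B].
\]
The proof of Theorem~\ref{thm:main} shows that
\begin{equation}
\label{eq:recursion}
  m_J=p(J)+\sum_{\emptyset\ne B\subseteq D\setminus J}\hat q_B\,\frac{m_J}{m_{D\setminus B}},
\end{equation}
which can be solved downwards from $m_D=1$. The balanced hereditary distributions are exactly the cascade models for which $m_{\{j\}}(1)$ does not depend on $j$. This holds, for instance, if $q$ is invariant under a transitive group of permutations of $D$. The extremal coefficient of $J$ is then $m_J(1)/m_{\{j\}}(1)$.

\begin{example}
\label{ex:cascade}
If $d=2$, the first draw determines $\bS$, and every regular mgp distribution is a cascade model. If $\Delta=\infty$ almost surely, then $\ee^{\bS}$ is the indicator vector of $B_1$. In the balanced case, this gives the Tawn--Molchanov models \cite{SS15}. Finally, if $-\bT$ is a Marshall--Olkin vector, then $\bT$ is hereditary by Lemma~\ref{lem:unnormalized}. Its lead is exponential given any leading block other than $D$.
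\end{example}

Theorem~\ref{thm:main} has a formulation that does not refer to extremes.

\begin{corollary}
\label{cor:FC}
Let $\bT$ be a random vector in $\mathbb{R}^d$, each component of which is maximal with positive probability. Then $\max\bT_J$ is independent of $\bT_J-\max\bT_J$ for every $J$ if and only if $\bT$ is distributed as $V+\bS$, where $\bS$ is a real-valued cascade vector as in Definition~\ref{def:cascade} and $V$ is an independent real random variable.
\end{corollary}

Taking $\Delta=\infty$ shows that, without the balance constraint, cascade models can have any collection of extreme directions covering $D$. If a density is required, the collection is described by just two sets,
\[
  D_{\mathrm{fin}}=\{j:\pr[B=\{j\},\Delta<\infty]>0\},\qquad
  D_{\infty}=\{j:\pr[B=\{j\},\Delta=\infty]>0\}.
\]

\begin{corollary}
\label{cor:density}
A cascade model has a density with respect to $\upsilon$ if and only if $B$ is almost surely a singleton and the law of $\Delta$ is absolutely continuous on $(0,\infty)$. In that case, $J\ne D$ is an extreme direction if and only if $J\setminus\{j\}\subseteq D_{\mathrm{fin}}$ for some $j\in J\cap D_\infty$, and $D$ is one if and only if $|D\setminus D_{\mathrm{fin}}|\le1$.
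\end{corollary}

\subsection{Exchangeable families}

Let $\psi$ be a Bernstein function with $\psi(\infty)=\infty$. Let $\tau$ be the subordinator with $\E[\ee^{-\beta\tau(t)}]=\ee^{-t\psi(\beta)}$, which jumps to $\infty$ at rate $\kappa=\psi(0+)$ \cite[Chapter~5]{SSV12}. With $E_1,E_2,\ldots$ independent unit exponential variables, independent of $\tau$, put
\begin{equation}
\label{eq:subordinator}
  T_j=-\tau(E_j),\qquad j\ge1.
\end{equation}
Let $H_\psi^{(d)}$ be generated by $(T_1,\ldots,T_d)$, conditioned on having a finite maximum.

\begin{theorem}
\label{thm:exchangeable}
For each $d\ge2$, let $H^{(d)}$ be an exchangeable $d$-variate mgp distribution that is not asymptotically independent and whose finite components are almost surely distinct. The following statements are equivalent:
\begin{enumerate}
\item Every $H^{(d)}$ is hereditary and equals $H^{(d+1)}_{|\{1,\ldots,d\}}$.
\item There is a Bernstein function $\psi$ with $\psi(\infty)=\infty$ such that $H^{(d)}=H^{(d)}_\psi$ for all $d$.
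\end{enumerate}
The function $\psi$ is unique. Suppose that, for $r=1,\ldots,d-1$, the function $1/(r+\psi)$ is the Laplace transform of a function $u_r$. Then $H^{(d)}_\psi$ has density
\begin{equation}
\label{eq:density}
  h(\by)=\frac{\ee^{-y_{(1)}}}{d}\;\frac{\kappa}{\kappa+d-n}\;\prod_{k=1}^{n-1}u_{d-k}\bigl(y_{(k)}-y_{(k+1)}\bigr),\qquad y_{(1)}>0,
\end{equation}
where $y_{(1)}>\cdots>y_{(n)}$ are the finite coordinates of $\by$ and $0/0=1$.
\end{theorem}

\begin{example}
For $\psi(\beta)=\kappa+\beta/\theta$, we have $u_r(x)=\theta\ee^{-\theta(r+\kappa)x}$. This gives a two-parameter family with an elementary density, the same parameters in all margins, and no need for rejection sampling from tilted distributions. The case $\kappa=0$ is the independent reverse exponential generator of \cite{KRSW19}, with a common rate. For $\kappa>0$, every non-empty set is an extreme direction.
\end{example}

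\section{Stable generators for infinitely many variables}
\label{sec:infinite}

We return to stability at a single scale. Let $D$ be countably infinite. Let $\bT=(T_j)_{j\in D}$ take values in $[-\infty,\infty)^D$, with $\sup\bT>-\infty$ almost surely and $\pr[T_j>-\infty]>0$ for all $j$. For finite $K$, let $H^K$ be the mgp distribution with spectral law $\Pi_K$. We call $\bT$ \emph{balanced} if every $H^K$ is, and \emph{marginally stable} if $(H^K)_{|J}=H^J$ whenever $J\subseteq K$. The latter property says that adding stations never changes the model at the existing ones.

We say that $\bT$ \emph{has no gaps} if the closure of $\{T_j:j\in D\}$ in $[-\infty,\infty]$ is almost surely an interval. Examples are a continuous random field observed on a dense subset of a connected space, and a conditionally independent and identically distributed sequence whose conditional law has connected support.

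\begin{theorem}
\label{thm:gapless}
Suppose that $\bT$ has no gaps. Then $\bT$ is balanced and marginally stable if and only if $\sup\bT<\infty$ almost surely and the variables
\[
  Z_j=\sup\bT-T_j,\qquad j\in D,
\]
either all vanish almost surely, or are identically distributed with Marshall--Olkin finite-dimensional distributions.
\end{theorem}

Boundedness, heredity and the absence of the value $-\infty$ are all part of the conclusion. In particular, a balanced stable generator with more than one extreme direction in some margin must have gaps.

\begin{corollary}
\label{cor:gapless}
\begin{enumerate}
\item If $\bT$ is balanced and marginally stable, has no gaps, and satisfies $\pr[T_i=T_j>-\infty]=0$ for $i\ne j$, then the $Z_j$ are independent exponential variables with a common rate.
\item Let $(T_s)$ be a real-valued process with continuous paths on a compact, connected metric space. If the mgp distributions generated by its finite subvectors are balanced and marginally stable, then its paths are almost surely constant.
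\end{enumerate}
\end{corollary}

\begin{remark}
Gaps cannot be allowed in Theorem~\ref{thm:gapless}, as \eqref{eq:subordinator} shows when $\tau$ has jumps. Balance cannot be dropped either, since every deterministic real generator is marginally stable.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The generators that remain valid under marginalization throughout their scale family form a nonparametric class with an explicit construction. The class contains all balanced bivariate models, and it connects the Marshall--Olkin generators to those that only select an extreme direction. For continuous spatial fields, on the other hand, no stable generator exists beyond complete dependence. In that setting, the change of measure used in \cite{MKS25} cannot be avoided by a better choice of $\bT$.

Some questions remain. We have not parametrized the distributions that are stable at one scale in a fixed dimension, and we do not know whether every collection permitted by Proposition~\ref{prop:upset} occurs. It would also be of interest to describe hereditary random fields with gaps, which could serve as spatial models with several extreme directions.

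\appendix

\section{Proofs of Section~\ref{sec:stability}}

The following device applies to finite and infinite $D$. Call a bounded random variable $W$ \emph{$J$-neutral} if there is a constant $c$ such that
\[
  \E[W\phi(\bS^J);\,M_J>-\infty]=c\,\E[\phi(\bS^J);\,M_J>-\infty]
\]
for all bounded measurable $\phi$. Only the values of $W$ on $\{M_J>-\infty\}$ matter. We use three facts.

\begin{itemize}
\item[(N1)] The $J$-neutral variables form a linear space that contains the constants and is closed under bounded almost sure limits. A variable is $J$-neutral if and only if its conditional expectation given $\bT$ is.
\item[(N2)] Let $J\subseteq K$, let $W$ be $K$-neutral with constant $c$, and let $V$ be a bounded function of $\bS^K$. If $V$ is $J$-neutral, then so is $WV$. The converse holds if $c\ne0$.
\item[(N3)] For $K\subseteq F$ and any threshold $r$, possibly random,
\[
  \ind\bigl\{\{j\in F:T_j<r\}=K\bigr\}=\sum_{K\subseteq N\subseteq F}(-1)^{|N\setminus K|}\,\ind\{M_N<r\}.
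\]
\end{itemize}

Fact (N1) is immediate and (N3) is inclusion--exclusion. For (N2), note that $V\phi(\bS^J)\ind\{M_J>-\infty\}$ is a function of $\bS^K$ on $\{M_K>-\infty\}$ and vanishes elsewhere. Multiplying it by $W$ therefore multiplies its expectation by $c$.

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Marginal stability says that \eqref{eq:margin} equals $\Pi_J$ for every $J$, that is, that $\ee^{-L_J}$ is $J$-neutral. This is the first assertion. In the same way, $\beta\bT$ is marginally stable if and only if $\ee^{-\beta L_J}$ is $J$-neutral for every $J$.

Hence 3 implies 1, which implies 2. Under 2, for each Borel set $A$, the finite measures $\pr[L_J\in\cdot\,,\bS^J\in A]$ and $\pr[L_J\in\cdot\,]\,\Pi_J(A)$ on $[0,\infty)$ have the same Laplace transform on an interval. They are therefore equal, which is 3.

We have $\max\bY_J=E-L_J$ and $\bY_J-\max\bY_J=\bS^J$, so 3 implies 4. Conversely, $\E[\ee^{\beta\max\bY_J}\mid\bT]=\ee^{-\beta L_J}/(1-\beta)$ for $0<\beta<1$, so 4 implies 2.

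Finally, let $H$ be hereditary and $J\subseteq K$. Since $\ee^{-\beta L_J}=\ee^{-\beta L_K}\ee^{-\beta L_{J|K}}$, the converse part of (N2) shows that $\ee^{-\beta L_{J|K}}$ is $J$-neutral. Thus $H_{|K}$, whose spectral law is $\Pi_K$, is hereditary.
\end{proof}

\begin{lemma}
\label{lem:unnormalized}
Let $\bT\le0$ with $\pr[T_j>-\infty]>0$ for all $j$. Suppose that $M_J$ and $\bS^J$ are independent given $M_J>-\infty$, for every $J$. Then every $\Pi_K$ is the spectral law of a hereditary distribution, which is balanced if the $T_j$ are identically distributed. The hypothesis holds if $-\bT$ is Marshall--Olkin, and it holds for \eqref{eq:subordinator}.
\end{lemma}

\begin{proof}
For $J\subseteq K$, we have $\ee^{\beta M_J}=\ee^{\beta M_K}\ee^{-\beta L_{J|K}}$, so $\ee^{-\beta L_{J|K}}$ is $J$-neutral by (N2). Balance follows from $\E[\ee^{T_j}]=\E[\ee^{M_K}]\,\E[\ee^{S^K_j}\mid M_K>-\infty]$.

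In the Marshall--Olkin case, the time of the first shock that meets $J$ is independent of its type and of the subsequent increments of the Poisson processes. In \eqref{eq:subordinator}, the variable $E_*=\min_{j\in J}E_j$ is independent of $(E_j-E_*)_{j\in J}$. Given $E_*$ and a finite value of $\tau(E_*)$, the process $\tau(E_*+\cdot)-\tau(E_*)$ is a copy of $\tau$, independent of those differences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upset}]
Suppose that $k$ belongs to an extreme direction with at least two elements, and put $K=D\setminus\{k\}$. Positivity of the density gives $\pr[0<L_K<\infty]>0$, so $c=\E[\ee^{-L_K}\mid L_K<\infty]<1$.

Let $J\subseteq K$ be an extreme direction, and let $A$ be the event that the finite coordinates of $\bS_K$ are exactly those in $J$. This event has positive probability and is determined by $\bS^K$. Hence $\E[\ee^{-L_K}\mid A]=c<1$. It follows that $\pr[A,\,S_k=0]>0$, so that $J\cup\{k\}$ is an extreme direction.

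If $H$ is not asymptotically independent, such a $k$ exists. Since the extreme directions cover $D$, every other index then shares an extreme direction with $k$. The argument therefore applies to all indices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Under asymptotic independence, all lags are $0$ or $\infty$, so $H$ is marginally stable. Suppose that $H$ is marginally stable and not asymptotically independent. By Proposition~\ref{prop:upset}, $D$ is an extreme direction. For $J=\{1,2\}$, we thus have $c=\E[\ee^{-L_J}\mid L_J<\infty]<1$, because $d\ge3$. With $A=\{U_1,U_2>-\infty\}$, stability and \eqref{eq:U} give
\begin{equation}
\label{eq:kink}
  \E[\ee^{\max(U_1,U_2)}\phi(U_1-U_2);A]=c\,\E[\ee^{\max\bU}\phi(U_1-U_2);A]
\end{equation}
for bounded measurable $\phi$.

Put $U^*=\max_{j\ne1}U_j$. Let $f$ and $g$ be the densities of $U_1-U_2$ under the finite measures $\ee^{U_2}\ind_A\diff\mathsf{P}$ and $\ee^{U^*}\ind_A\diff\mathsf{P}$, respectively. Condition on the mixture component and on $(U_j)_{j\ne1}$. This fixes both weights. On $A$, the variable $U_1$ then has a Gumbel or normal density whose scale depends only on the component. Such densities are positive and have bounded derivatives, so $f$ and $g$ are positive and differentiable.

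On $\{U_1<U_2\}$, the two weights in \eqref{eq:kink} are $\ee^{U_2}$ and $\ee^{U^*}$. Hence $cg(u)-f(u)=0$ for $u\le0$. On $\{U_1>U_2\}$, we have $\ee^{\max\bU}\le\ee^{U^*}+\ee^{U_1}-\ee^{U_2}$. Hence $\ee^uf(u)\le cg(u)+c(\ee^u-1)f(u)$ for $u>0$, or equivalently
\[
  cg(u)-f(u)\ge(1-c)(\ee^u-1)f(u),\qquad u>0.
\]
At zero, $cg-f$ thus has left derivative $0$ and right derivative at least $(1-c)f(0)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:different}]
Let $\bS$ be a uniformly random permutation of $(0,-X_1,-X_1-X_2)$, where $(X_1,X_2)$ has density $f$ on $(0,\infty)^2$. Only pairs $J$ need to be checked. For $J=\{1,2\}$, the vector $(L_J,|S_1-S_2|)$ equals $(0,X_1)$, $(0,X_1+X_2)$ or $(X_1,X_2)$, each with probability $1/3$, and the sign of $S_1-S_2$ is independent of it. Marginal stability therefore depends only on the laws of $X_1$, $X_2$ and $X_1+X_2$ and on the function $\int\ee^{-x_1}f(x_1,\cdot)\diff x_1$.

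The density $f_0(x_1,x_2)=2\ee^{-2x_1-x_2}$ corresponds to independent unit exponential variables $-T_j$, and is stable by Lemma~\ref{lem:unnormalized}. Take a non-zero smooth function $\varphi$ with compact support in $(0,\infty)^2$ and put
\[
  f=f_0+\epsilon\,\partial_1\partial_2(\partial_1-\partial_2)(\partial_1-1)\varphi.
\]
For small $\epsilon>0$, this is a density. Each of the four objects above is left unchanged, thanks to one of the four differential factors. So $f$ is marginally stable. Taking Fourier transforms shows that $f\ne f_0$. As $f$ has the same margins as the product density $f_0$, the variables $X_1$ and $X_2$ are dependent. Conditioning on $L_J>0$ shows that statement~3 of Proposition~\ref{prop:char} fails.
\end{proof}

\section{Proofs of Section~\ref{sec:model}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: cascade models are regular and hereditary.}
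In Definition~\ref{def:cascade}, all $\sigma_j$ are finite and $B(\bS)=B_1$. If $B_1\ne D$, the second retained draw is the first one to contain an index outside $B_1$. Hence $\Delta(\bS)=\Delta_1$, which also holds if $B_1=D$. So the model is regular and $(B(\bS),\Delta(\bS))$ has law $q$.

Fix $J$ and let $\sigma=\min_{j\in J}\sigma_j$. The sets drawn before $\sigma$ are disjoint from $J$, whereas $B_\sigma$ is not. Draw $\sigma$ is therefore retained, whatever preceded it, and the retention of later draws depends only on the draws from $\sigma$ onwards. On $\{L_J<\infty\}$, the profile
\[
  S^J_j=-\sum_{\sigma\le n<\sigma_j,\ n\text{ retained}}\Delta_n,\qquad j\in J,
\]
is thus a function of the sequence $(B_{\sigma+n},\Delta_{\sigma+n})_{n\ge0}$. The lag $L_J$ is a function of the draws strictly before $\sigma$. These two parts are independent, since $\sigma$ is the first entrance time of an independent and identically distributed sequence into a fixed set. By Proposition~\ref{prop:char}, the model is hereditary.

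\emph{Step 2: deleting the leading block.}
Now let $H$ be any hereditary distribution, and take $\bT=\bS$. Let $K\ne D$. By (N3) with $F=D$ and $r=0$, we have, on $\{L_K<\infty\}$,
\[
  \ind\{B(\bS)=D\setminus K\}\,\ee^{-\beta L_K}
  =\sum_{K\subseteq N\subseteq D}(-1)^{|N\setminus K|}\bigl(\ind\{L_N>0\}\ee^{-\beta L_N}\bigr)\,\ee^{-\beta L_{K|N}}.
\]
By Proposition~\ref{prop:char}, the factor in parentheses is $N$-neutral and $\ee^{-\beta L_{K|N}}$ is $K$-neutral. By (N2), the left-hand side is $K$-neutral for every $\beta>0$. On the event $B(\bS)=D\setminus K$, we have $L_K=\Delta(\bS)$. Uniqueness of Laplace transforms now yields the following:
\begin{equation}
\label{eq:deletion}
  \text{given $B(\bS)=D\setminus K$ and a finite value of $\Delta(\bS)$, the vector $\bS_K+\Delta(\bS)$ has law $\Pi_K$.}
\end{equation}

\emph{Step 3: the recursion.}
Let $q$ be the law of $(B(\bS),\Delta(\bS))$, and define $p$ and $\hat q_B$ accordingly. All $m_J$ are positive. For $J\subseteq K$, the independence of $L_K$ and $\bS^K$ gives
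\begin{equation}
\label{eq:ratio}
  \E[\ee^{-\beta L_{J|K}}\mid L_K<\infty]=m_J(\beta)/m_K(\beta).
\end{equation}
If $B(\bS)$ meets $J$, then $L_J=0$. If $B(\bS)=B$ is disjoint from $J$, then $L_J=\Delta(\bS)+L_{J|D\setminus B}$ when the lead is finite, and $L_J=\infty$ otherwise. Together with \eqref{eq:deletion} and \eqref{eq:ratio}, this proves \eqref{eq:recursion}.

It follows that the functions $m_J$ determine $q$. Indeed, the numbers $p(J)=\lim_{\beta\to\infty}m_J(\beta)$ determine the law of the leading block. Dividing \eqref{eq:recursion} by $m_J$ and applying M\"obius inversion gives $\hat q_B/m_{D\setminus B}$ for every $B\ne D$. This determines $q$ on finite leads, and the masses at infinity follow by subtraction.

Conversely, if $H$ is regular, then $q$ determines the functions $m_J$. For $J\ne D$, equation \eqref{eq:recursion} reads
\[
  m_J\Bigl(1-\sum_{\emptyset\ne B\subsetneq D\setminus J}\frac{\hat q_B}{m_{D\setminus B}}\Bigr)=p(J)+\hat q_{D\setminus J}.
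\]
The right-hand side is positive, so the factor in parentheses is non-zero. It involves only strict supersets of $J$, and downward induction from $m_D=1$ applies.

\emph{Step 4: uniqueness.}
We show by induction on the dimension that a regular hereditary distribution is determined by $q$. In dimension one, there is nothing to prove. For $K\ne D$, the distribution $H_{|K}$ has spectral law $\Pi_K$ and is regular and hereditary. By Step~3, $q$ determines the ratios $m_J/m_K$. By \eqref{eq:ratio} and Step~3 applied to $H_{|K}$, these determine the joint law of the leading block and the lead under $\Pi_K$. By the induction hypothesis, they determine $\Pi_K$. By \eqref{eq:deletion}, the law of $\bS$ is then determined too, since $\bS$ equals $-\infty$ outside the leading block if the lead is infinite.

For regular $H$, the law $q$ is a step distribution. By Step~1 and uniqueness, $H$ is the corresponding cascade model.

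\emph{Step 5: balance implies regularity.}
Let $H$ be hereditary and suppose that $\pr[S_j=0]=0$. Choose $i$ with $\pr[S_i=0]>0$ and put $J=\{i,j\}$. The event $\{L_J=0\}$ has positive probability, and $S_j<S_i$ almost surely on it. By the independence of $L_J$ and $\bS^J$, we have $S_j<S_i$ almost surely on $\{L_J<\infty\}$. Thus $\E[\ee^{S_j}]<\E[\ee^{S_i}]$, and $H$ is not balanced.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FC}]
If $\bT=V+\bS$ as stated, then $\max\bT_J=V-L_J$ is independent of $\bS^J$. Conversely, the case $J=D$ shows that $V=\max\bT$ is independent of $\bS=\bT-V$. Fix $J$ and a Borel set $A$, and consider the finite signed measure
\[
  \eta=\pr[L_J\in\cdot\,,\bS^J\in A]-\pr[L_J\in\cdot\,]\,\Pi_J(A)
\]
on $[0,\infty)$. Since $L_J-V$ is independent of $\bS^J$, the product of the Fourier transform of $\eta$ and the characteristic function of $-V$ is zero. So the Fourier transform of $\eta$ vanishes near the origin. It extends to a function that is analytic in the upper half-plane and continuous on its closure. By the reflection principle, it vanishes identically. Hence $\eta=0$ and $\bS$ is hereditary. Apply Theorem~\ref{thm:main}.
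\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
If $\bY$ has a density, then the difference of any two finite components is absolutely continuous. This gives the necessity of both conditions.

For sufficiency, condition on the sets $B_n$ and on which of the $\Delta_n$ are infinite. This fixes the set of finite components of $\bS$ and their order. The successive spacings are sums over disjoint, non-empty groups of independent, absolutely continuous variables. Together with $E$, they have a joint Lebesgue density, and hence so do the finite components of $\bY$.

If the set $J$ of finite components is not $D$, then the first retained draw with an infinite step has some index $j\in J\cap D_\infty$. All other elements of $J$ were drawn earlier with a finite step. If all components are finite, then every index except the last one to appear was drawn with a finite step. The stated conditions are thus necessary. They are sufficient because, with positive probability, the first $|J|$ draws list the elements of $J$ in a suitable order and with the required types of steps.
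\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchangeable}]
Lemma~\ref{lem:unnormalized} shows that 2 implies 1. Under $H_\psi^{(d)}$, the components are ordered by a uniform permutation. Independently of it and of each other, up to the first infinite one, the successive spacings are increments of $\tau$ over exponential times with rates $d-1,\ldots,1$. The spacing with rate $r$ has Laplace transform $r/(r+\psi)$. It is positive because $\psi(\infty)=\infty$, and it is infinite with probability $\kappa/(\kappa+r)$. A given ordered list of $n$ indices comes first with probability $(d-n)!/d!$, and
\[
  \frac{(d-n)!}{d!}\prod_{k=1}^{n-1}(d-k)=\frac1d.
\]
Multiplying by the density of $E=y_{(1)}$ gives \eqref{eq:density}.

Assume 1. Each $H^{(d)}$ is balanced, and hence a cascade model. Its leading block is a uniformly distributed singleton, independent of the lead. The Laplace transform $f_d$ of the lead is positive, since $H^{(d)}$ is not asymptotically independent. Define $\psi_d>0$ by $f_d=(d-1)/(d-1+\psi_d)$. Equation \eqref{eq:recursion}, first for $|J|=d-1$ and then for $|J|=n$, gives
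\[
  \frac{\hat q_{\{j\}}}{m_{D\setminus\{j\}}}=\frac1{d+\psi_d},\qquad
  m_J=\frac{n\,(d+\psi_d)}{d\,(n+\psi_d)}.
\]
By \eqref{eq:ratio}, the ratio $m_{\{1\}}/m_{\{1,2\}}=(2+\psi_d)/(2+2\psi_d)$ depends only on $H^{(2)}$. So $\psi=\psi_d$ is uniquely determined and does not depend on $d$.

Now $\psi=\lim_{d\to\infty}(d-1)(1-f_d)$ is a finite pointwise limit of Bernstein functions, and is therefore a Bernstein function \cite[Chapter~3]{SSV12}. As the lead is positive, $\psi(\infty)=\infty$. The cascade models $H^{(d)}$ and $H^{(d)}_\psi$ have the same step distribution and so coincide.
\end{proof}

\section{Proofs of Section~\ref{sec:infinite}}

\begin{proof}[Proof of Theorem~\ref{thm:gapless}]
Since $\bT$ and $-\bZ$ have the same profiles, sufficiency follows from Lemma~\ref{lem:unnormalized}.

Suppose that $\bT$ is balanced and marginally stable, so that $\ee^{-L_{J|K}}$ is $J$-neutral whenever $J\subseteq K$. Choose finite sets $D_k\uparrow D$ and write $C_k(r)=\{j\in D_k:T_j<r\}$. The absence of gaps will be used in the following form: almost surely, for all $J$, $F$ and $r$,
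\begin{equation}
\label{eq:nogap}
  M_J<r<M_F\quad\Longrightarrow\quad M_{C_k(r)}\uparrow r\quad\text{as }k\to\infty.
\end{equation}
For now, the variables $Z_j=\sup\bT-T_j$ take values in $[0,\infty]$.

\emph{Step 1: every $H^F$ is hereditary.}
Fix $F$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process. Put $r_n=M_F-\Gamma_n$ and $W_{n,J}=\ind\{M_J<r_n\}$. On $\{M_J>-\infty\}$, we have $W_{n,J}=\ind\{\Gamma_n<L_{J|J\cup F}\}$. We claim that $W_{n,J}$ is $J$-neutral for all $n$ and all $J$.

For $n=1$, this follows from $\E[W_{1,J}\mid\bT]=1-\ee^{-L_{J|J\cup F}}$. Suppose that the claim holds for $n$ and all finite sets. On $\{M_J>-\infty\}$, property \eqref{eq:nogap} gives
\begin{align*}
  \E[W_{n,J}-W_{n+1,J}\mid\bT,\Gamma_n]
  &=\ind\{M_J<r_n\}\,\ee^{-(r_n-M_J)}\\
  &=\lim_{k\to\infty}\sum_{J\subseteq K\subseteq D_k}\ind\{C_k(r_n)=K\}\,\ee^{-L_{J|K}}.
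\end{align*}
The sums lie in $[0,1]$. By (N3), each is a finite linear combination of products $W_{n,N}\,\ee^{-L_{J|K}}$ with $J\subseteq K\subseteq N$. The first factor is $N$-neutral by the induction hypothesis. The second is a $J$-neutral function of $\bS^N$. By (N2) and (N1), $W_{n,J}-W_{n+1,J}$ is $J$-neutral, which proves the claim.

Take $J\subseteq F$ and write $L=L_{J|F}$. Conditioning $W_{n,J}-W_{n+1,J}$ on $\bT$ shows that $\ee^{-L}L^n/n!$ is $J$-neutral for $n\ge1$. The same holds for $n=0$ by assumption. Summing with weights $(1-\beta)^n$, we find that $\ee^{-\beta L}$ is $J$-neutral for $0<\beta<1$. By Proposition~\ref{prop:char}, $H^F$ is hereditary. Being balanced, it is also regular, by Theorem~\ref{thm:main}.

\emph{Step 2: a set that almost always leads nearly attains the supremum.}
For $J\subseteq K$, put
\[
  \rho(J|K)=\pr[M_J=M_K\mid M_K>-\infty].
\]
This is positive by regularity. For $J\subseteq K\subseteq N$, the variable $\ind\{M_K=M_N\}$ is $K$-neutral by Step~1, so $\rho(J|N)=\rho(J|K)\rho(K|N)$. For any two sets $K$ and $N$ containing $J$, it follows that
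\[
  \pr[M_K\le M_N,\ M_N>-\infty]\le\rho(N|N\cup K)=\frac{\rho(J|N\cup K)}{\rho(J|N)}\le\frac{\rho(J|K)}{\rho(J|N)}.
\]
Fix $J$ and consider any sequence of sets $K\supseteq J$ with $\rho(J|K)\to0$. Then $\pr[M_K\ge M_N]\to1$ for each fixed $N\supseteq J$. Since $M_N\uparrow\sup\bT>-\infty$ as $N\uparrow D$, we obtain $M_K\to\sup\bT$ in probability, in $[-\infty,\infty]$.

Let $h$ be continuous on the compact space $[0,\infty]^J$. We conclude that for every $\epsilon>0$, there is $\delta>0$ such that
\begin{equation}
\label{eq:uniform}
  \bigl|\E[h(M_K-\bT_J)\mid M_K>-\infty]-\E[h(\bZ_J)]\bigr|\le\epsilon
  \quad\text{if }K\supseteq J\text{ and }\rho(J|K)\le\delta.
\end{equation}

\emph{Step 3: lack of memory.}
Fix $F$ and $t>0$, and put $r=M_F-t$. For every $N$, the variable $\ind\{M_N<r\}$ equals $\ind\{L_{N|N\cup F}>t\}$ on $\{M_N>-\infty\}$, and so is $N$-neutral by Step~1. By (N3) and (N2), $\ind\{C_k(r)=K\}$ is $K$-neutral. Hence, given $C_k(r)=K$ and $M_K>-\infty$, the profile $\bS^K$ has law $\Pi_K$.

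Write $w_k(K)=\pr[C_k(r)=K,\,M_K>-\infty]$. With all sums taken over $J\subseteq K\subseteq D_k$, property \eqref{eq:nogap} and bounded convergence give, as $k\to\infty$,
\begin{gather*}
  \sum_K w_k(K)\to\pr[M_J<r],\\
  \sum_K w_k(K)\,\rho(J|K)=\pr[M_J<r,\ M_J=M_{C_k(r)}>-\infty]\to0,\\
  \sum_K w_k(K)\,\E[h(M_K-\bT_J)\mid M_K>-\infty]\to\E[h(r-\bT_J);\,M_J<r].
\end{gather*}
By the second line, the total weight of the sets with $\rho(J|K)>\delta$ tends to zero. In view of \eqref{eq:uniform}, we obtain
\begin{equation}
\label{eq:prelom}
  \E[h(M_F-t-\bT_J);\,M_J<M_F-t]=\pr[M_J<M_F-t]\;\E[h(\bZ_J)].
\end{equation}
Let $F\uparrow D$. The events $\{M_J<M_F-t\}$ increase to $\{\bZ_J>t\}$, and $M_F-\bT_J\to\bZ_J$. Hence $\E[h(\bZ_J-t);\bZ_J>t]=\pr[\bZ_J>t]\,\E[h(\bZ_J)]$ for all continuous $h$, and so
\begin{equation}
\label{eq:lom}
  \pr[\bZ_J>t+\bx]=\pr[\bZ_J>t]\,\pr[\bZ_J>\bx],\qquad t>0,\ \bx\in[0,\infty)^J.
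\end{equation}

\emph{Step 4: identification.}
By \eqref{eq:lom}, $\pr[Z_j>t]=\ee^{-a_jt}$ for $t>0$, for some $a_j\in[0,\infty]$. Suppose that $a_j=0$, so that $Z_j=\infty$ almost surely. Then \eqref{eq:prelom} with $J=\{j\}$ and $h(z)=\ee^{-z}$ gives $\pr[-\infty<T_j<M_F-t]=0$ for all $F$ and $t$. So $Z_j=0$ almost surely on $\{T_j>-\infty\}$, a contradiction. Thus all $Z_j$ are finite, and so are $\sup\bT$ and all $T_j$.

By balance, $\E[\ee^{T_j-M_K}]$ is the same for all $j\in K$. Letting $K\uparrow D$ shows that $\E[\ee^{-Z_j}]$, and hence $a=a_j$, does not depend on $j$. If $a=\infty$, all $Z_j$ vanish.

If $a<\infty$, we finish with the classical argument for the characterization in \cite{MO67}. All $Z_j$ are positive, and \eqref{eq:lom} gives $\pr[\bZ_J>t]=\ee^{-\Lambda(J)t}$ with $\Lambda(J)<\infty$. Put $\Lambda(\emptyset)=0$ and fix $K$. By inclusion--exclusion, the limits
\[
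  \lambda_B=\lim_{t\downarrow0}t^{-1}\pr\bigl[\{j\in K:Z_j\le t\}=B\bigr]\ge0,\qquad\emptyset\ne B\subseteq K,
\]
exist, and $\Lambda(J)=\sum_{B\cap J\ne\emptyset}\lambda_B$ for $J\subseteq K$. Apply \eqref{eq:lom} successively at the ordered coordinates of $\bx$, dropping each coordinate once its threshold has become zero. This yields
\[
  \pr[\bZ_K>\bx]=\exp\Bigl(-\int_0^\infty\Lambda(\{j\in K:x_j>t\})\diff t\Bigr),
\]
which is \eqref{eq:MO}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gapless}]
For the first statement, note that a shock containing two indices produces a tie with positive probability. So only singletons have positive rates.

For the second one, we may assume that the space has more than one point. Let $D$ be a countably infinite dense subset. The restriction of the process to $D$ has no gaps, so Theorem~\ref{thm:gapless} applies. If $\bZ=0$, we are done. Otherwise, let $a\in(0,\infty)$ be the common rate of the $Z_j$. Fix distinct $i,j\in D$. In any finite margin containing both, the total rate of the shocks that contain $i$ but not $j$ is $b=\Lambda(\{i,j\})-a$.

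Let $\epsilon>0$. By connectedness and density, there are distinct points $i=i_0,i_1,\ldots,i_n=j$ in $D$ with successive distances below $\epsilon$. Use the shock representation of $\bZ$ on these points. For each shock type $B$ containing $i$ but not $j$, choose $k$ with $i_k\in B$ and $i_{k+1}\notin B$. Let $A_B$ be the event that the first shock meeting $\{i_0,i_k,i_{k+1}\}$ has type $B$ and that no shock contains $i_{k+1}$ during the next unit of time. Then $\pr[A_B]\ge\lambda_B\ee^{-a}/(3a)$, and $Z_{i_{k+1}}-Z_{i_k}>1$ on $A_B$. The events $A_B$ are disjoint, because $B$ is the type of the first shock containing $i_0$. Hence
\[
  \pr\Bigl[\max_{0\le k<n}|T_{i_{k+1}}-T_{i_k}|>1\Bigr]\ge\frac{b\,\ee^{-a}}{3a}.
\]
By uniform continuity of the paths, the left-hand side tends to zero with $\epsilon$. So $b=0$. By symmetry, $T_i=T_j$ almost surely for all $i,j\in D$, and the paths are constant.
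\end{proof}

\end{document}
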